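# Depth in the Digits

Claude

*Autonomous unpublished manuscript*

### On the Depth–Width Trade-off of Message-Passing Graph Neural Networks with Exact Arithmetic

**Abstract.** The standard depth–width lower bounds for Message-Passing Graph Neural Networks (MP-GNNs) assume that every number is stored in a few bits. We determine the trade-off without this assumption, for connectivity and the other subgraph verification problems. On $n$-vertex graphs of logarithmic diameter, ReLU networks of width $w$ with exact arithmetic need depth $(n/w)^{1/3}$, up to logarithmic factors, and this depth suffices. With short numbers the exponent is $1/2$. We also determine the depth at every precision in between.

The construction uses weights of $O(\log n)$ bits. The matching lower bound holds for arbitrary real weights in the case of vertex-level reachability. For graph-level decisions it depends only doubly logarithmically on the weights and the margin, so it covers all rational networks of quasi-polynomial description length.

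## 1 Introduction

Message-Passing Graph Neural Networks (Gilmer et al., 2017) are often applied to tasks whose answer depends on the whole input graph, such as connectivity. A basic question is how deep and how wide they must be for such tasks.

An MP-GNN of depth $d$ and width $w$ keeps a state $h_v\in\mathbb R^w$ at every vertex and updates it $d$ times. In each update, a Multilayer Perceptron (MLP) computes a message on every edge, each vertex sums its messages, and a second MLP computes the new state.

The standard answer to the question is due to Loukas (2020). Consider an $n$-vertex graph with vertex identifiers and a set $H$ of marked edges. Deciding whether $H$ is connected, acyclic, bipartite or a spanning tree requires $d^2w=\tilde\Omega(n)$, even at logarithmic diameter. The proof transfers a lower bound for distributed algorithms (Peleg & Rubinovich, 2000; Das Sarma et al., 2012), where the square root is optimal (Kutten & Peleg, 1998). The bound also underlies separations between MP-GNNs and transformers (Sanford et al., 2024).

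That bound assumes numbers of $O(\log n)$ bits. MP-GNNs are defined over the reals, however, and long numbers change what they can do. For example, one real coordinate suffices to simulate Color Refinement (Amir et al., 2023; Bravo et al., 2024). We ask what the trade-off is when arithmetic is exact. Three facts are immediate:

1. With arbitrary functions in place of MLPs there is no trade-off, since one real number can encode the whole graph.
2. With $p$-bit numbers the known argument gives $d^2wp=\tilde\Omega(n)$. This is empty for $p\ge n$, a length that one layer with long weights can produce.
3. Sums and ReLU create no new denominators, an observation used by Rosenbluth (2026). If the weights are $O(\log n)$-bit fixed-point numbers, exact states therefore have $O(d\log n)$ bits, and (2) gives $d^3w=\tilde\Omega(n)$.

These facts leave open whether the additional digits are of any use, and whether any trade-off remains for long or irrational weights. To our knowledge neither was known.

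Khalife & Basu (2023) and Rosenbluth (2026) prove limitations of MP-GNNs without rounding. Both concern the distinguishing power of one fixed network on graphs without identifiers, whereas here the network grows with $n$.

Kozachinskiy (2024) proves infinite-precision lower bounds for one-layer transformers using VC dimension. In our setting information crosses a bottleneck many times and in both directions.

Lower bounds for exchanging real numbers go back to Abelson (1980); see Blanc et al. (2026) for recent results. They use the dimension of a continuous input space, while our inputs form a finite set.

### New Results

In this summary, MLPs have bounded depth and at most quasi-polynomial size.

1. **Exact arithmetic beats the square root** (Theorem 3.12). Reachability and all the verification problems of Section 2 are solved on graphs of diameter $\Delta$ with width $\tilde O(w)$ and depth
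$$\tilde O\big(\Delta+(n/w)^{1/3}\big).$$
The MLPs have $\tilde O(w)$ neurons and $O(\log n)$-bit weights. With a virtual node the term $\Delta$ disappears.

2. **The cube root is optimal** (Theorem 3.7). Even at logarithmic diameter and with a virtual node,
$$d^3w=\tilde\Omega(n).$$
For reachability this holds for arbitrary real weights. For graph-level decisions it holds for real weights of magnitude at most $2^B$ and margin at least $2^{-B}$, where $B$ may be quasi-polynomial. Without that condition we prove a weaker polynomial bound (Corollary 3.8).

3. **Precision replaces width until it reaches the depth** (Corollary 3.13). With $p$-bit states the optimal depth is
$$\tilde\Theta\Big(\big(\tfrac n{w}\big)^{1/3}+\big(\tfrac n{wp}\big)^{1/2}\Big).$$

The lower bound rests on an interpolation argument that bounds the sign-rank of a two-party computation by the number of reals exchanged and the depth (Lemma 3.3). The construction rests on a shared table kept in the digits of a few sums (Lemma 3.11).

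## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and take $n$ sufficiently large. Logarithms are binary. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $n$, and *quasi-polynomial* means $2^{\mathrm{polylog}(n)}$.

### Problems

An *instance* is a simple graph $G$ on $V=[n]$ with a set $H\subseteq E(G)$ of *marked* edges. We identify $H$ with the graph $(V,H)$. The *verification problems* ask, respectively, whether:

- $H$ is connected, acyclic, bipartite, a spanning tree, or a Hamiltonian cycle;
- the edges of $H$ form a simple path;
- $H$ is a cut, i.e. $G-H$ is disconnected;
- $H$ is an $s$–$t$ cut, i.e. vertices $1$ and $2$ lie in different components of $G-H$.

The vertex-level problem *reachability* asks every vertex whether it is connected to vertex $1$ in $H$.

### Message-Passing Graph Neural Network

An MLP alternates affine maps and ReLU. Its number of hidden layers is bounded by a fixed constant, at least two. We count biases as weights.

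A *network* of depth $d\ge1$ and width $w$ starts from $h^0_v=(v,0,\dots,0)\in\mathbb R^w$. For $t\in[d]$ it computes, exactly,
$$h_v^t=\mathrm{upd}_t\Big(h_v^{t-1},\ \sum_{u:\,uv\in E(G)}\mathrm{msg}_t\big(h_v^{t-1},h_u^{t-1},\mathbf 1[uv\in H]\big),\ \sum_{u\in V}h_u^{t-1}\Big),$$
where $\mathrm{upd}_t$ and $\mathrm{msg}_t$ are MLPs. The last argument is a *global sum*, or virtual node. A network that does not use it is *local*.

The output at vertex $v$ is the first entry of $h_v^d$. The graph-level output is a scalar MLP applied to $\sum_v h_v^d$. A network *solves* a problem on a set of instances if its output is positive exactly when the answer is yes. With respect to such a set, a network has

- *size* $s$ if each of its MLPs has at most $s$ neurons, including inputs and outputs;
- *precision* $p$ if all state entries are multiples of $2^{-p}$ of absolute value at most $2^p$, where $p=\infty$ imposes nothing;
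- *range* $B\ge2$ if all weights have absolute value at most $2^B$ and all positive outputs are at least $2^{-B}$.

### Sign-Rank and Approximation

For a real matrix $M$ without zero entries, the *sign-rank* $\mathrm{sr}(M)$ is the least rank of a real matrix with the same signs. We use three known results.

**Fact 2.1** (Forster, 2002; Forster et al., 2001). For such a matrix $M\in\mathbb R^{X\times Y}$ with spectral norm $\|M\|$,
$$\mathrm{sr}(M)\ge\frac{\sqrt{|X||Y|}}{\|M\|}\min_{x,y}|M_{xy}|.$$

**Fact 2.2** (Newman, 1964). For $0<\eta<1/2$ there are polynomials $P,Q$ of degree $O(\log^2(1/\eta))$ such that $Q(t)>0$ and $\big||t|-P(t)/Q(t)\big|\le\eta$ for all $t\in[-1,1]$.

**Fact 2.3** (Basu & Roy, 2010). Consider at most $2^\tau$ weak polynomial inequalities in $W$ real variables, of degree at most $D\ge 2$, with integer coefficients of absolute value at most $2^\tau$. If they have a common solution, they have one of norm at most $2^{\tau D^{O(W)}}$.

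## 3 Digits Cost Depth

One real number can carry any amount of information through a bottleneck, but reading that information takes layers. We first prove this for two-party circuits, and then turn networks into such circuits. Finally, we give a network that uses as many digits as it has layers to read.

### Split Circuits

**Definition 3.1.** Let $X,Y$ be finite sets. A *split circuit* has at most $S\ge2$ gates, arranged in $D\le S$ levels. Every gate is owned by Alice or by Bob, and at most $k\ge1$ gates are *shared*.

A gate may read the gates of lower levels that have the same owner or are shared. It computes an affine function of them, possibly followed by ReLU. The coefficients of Alice's gates, including the constant terms, are arbitrary functions of $x\in X$. Those of Bob's gates are arbitrary functions of $y\in Y$. Everything else is fixed.

One gate is the output $C(x,y)$. The matrix $M_C$ has entry $1$ where $C(x,y)>0$ and $-1$ elsewhere.

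If Bob has no input, the level-by-level counting of Bartlett et al. (1998) applies. The proof is in the appendix.

**Lemma 3.2.** If $|Y|=1$, then as $x$ varies, the set of Bob's gates with a positive value takes at most $(S+1)^{kD}$ values.

Counting no longer suffices when both parties have inputs and the answer is one bit. Our main lemma handles that case. Its first step, replacing gates by rational functions, follows Paturi & Saks (1994), Beigel et al. (1995) and Telgarsky (2017).

**Lemma 3.3.** Let $C$ be a split circuit.

1. If all coefficients have absolute value at most $2^B$ and all positive outputs are at least $2^{-B}$, where $B\ge2$, then $\log\mathrm{sr}(M_C)=O(kD\log(SB))$.
2. If the shared gates take values in a fixed set of $R$ numbers, then $\mathrm{sr}(M_C)\le R^k$.

*Proof.* We prove (1) in three steps.

*Rational gates.* Let $\Lambda=(S+1)2^B$. By induction, the affine functions at level $t$ take values of absolute value at most $\Lambda^t$. Put $\eta=2^{-B-2}\Lambda^{-D}$.

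Since $\mathrm{ReLU}(t)=(t+|t|)/2$, rescaling Fact 2.2 gives polynomials $P,Q$ with $Q>0$ and $|P/Q-\mathrm{ReLU}|\le\eta$ on $[-2\Lambda^D,2\Lambda^D]$. Their degree is at most some $e=O(\log^2(\Lambda^D/\eta))=(SB)^{O(1)}$.

Replace every ReLU by $P/Q$. We claim that the error at level $t$ is at most $\eta(\Lambda^t-1)$. Given the claim for lower levels, an affine function at level $t$ has error at most $\Lambda\eta(\Lambda^{t-1}-1)\le1$. Its value thus stays in the interval, and $P/Q$ adds error at most $\eta$. This proves the claim.

The new output $\tilde C$ is therefore within $2^{-B-2}$ of $C$, so $\tilde C-2^{-B-1}$ has the signs of $M_C$.

*Polynomial gates.* Represent the value of every gate by a pair $(a,b)$ with $b>0$, standing for $a/b$. Suppose a gate may read the pairs $(a_j,b_j)$ and has coefficients $c_j$ and constant term $c_0$. Put
$$b'=\prod_jb_j,\qquad a'=c_0b'+\sum_jc_ja_j\prod_{i\ne j}b_i .$$
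Give the gate the pair $(a',b')$ if it is affine, and otherwise the pair
$$\big(b'^{\,e}P(a'/b'),\ b'^{\,e}Q(a'/b')\big).$$
Both entries are polynomials of degree at most $Se$ in the pairs read, with coefficients that depend only on the owner's input. As polynomials, they are defined for all real arguments. If $(a,b)$ is the output pair, then $F(x,y)=a-2^{-B-1}b$ has the signs of $M_C$.

*Interpolation.* List the $K\le2k$ entries of the shared pairs in order of level. Let $F_j(x,y;u_1,\dots,u_j)$ be the value of $F$ when the first $j$ entries are overwritten by $u_1,\dots,u_j$ and everything else is computed as usual. Thus $F_0=F$.

Let $\mu_j$ be the value computed for entry $j$ when the earlier entries are overwritten by $u_{<j}$. All shared gates of lower levels are then overwritten. Hence $\mu_j$ depends only on $u_{<j}$ and on the input of its owner. Likewise, $F_K$ depends only on $u_1,\dots,u_K$ and on the input of the output's owner.

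Each level multiplies degrees by at most $Se$, so $F_j$ is a polynomial in $u_j$ of degree at most $E=(Se)^D$. Let $\varphi_0,\dots,\varphi_E$ be the Lagrange basis for the nodes $0,\dots,E$. Then
$$F_{j-1}(x,y;u_{<j})=F_j(x,y;u_{<j},\mu_j)=\sum_{u_j=0}^E\varphi_{u_j}(\mu_j)\,F_j(x,y;u_{\le j}).$$
Applying this for $j=1,\dots,K$ gives
$$F(x,y)=\sum_{u\in\{0,\dots,E\}^K}F_K(x,y;u)\prod_{j=1}^K\varphi_{u_j}(\mu_j).$$
For fixed $u$, every factor is a function of $x$ alone or of $y$ alone. Each summand therefore has rank at most one. So $F$ has rank at most $(E+1)^{2k}=2^{O(kD\log(SB))}$.

For (2), use the same expansion on the original circuit with $M_C$ in place of $F$. Let $u_j$ range over the $R$ possible values, and let $\varphi_a$ be the indicator of $a$. ∎

### From Networks to Split Circuits

We use the long paths with shortcuts, and the moving cut, of Peleg & Rubinovich (2000) and Das Sarma et al. (2012).

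**Definition 3.4.** A *$d$-strip* is a family of instances indexed by $X\times Y$, of the following form. The set $V$ is partitioned into columns $0,\dots,2d$. Each column has a *hub* adjacent to all its other vertices. The hubs of columns $j$ and $j+2^i$ are joined by a *shortcut* whenever $2^i$ divides $j$. All other edges lie inside a column or join consecutive columns.

The edges and marks inside column $0$ depend only on $x$. Those inside column $2d$ depend only on $y$. Everything else is fixed.

Following the binary expansion of $j$ leads from hub $0$ to hub $j$. A strip therefore has diameter at most $2\log n+2$. The next two lemmas are proved in the appendix.

**Lemma 3.5.** On a $d$-strip, a network of depth $d$, width $w$ and size $s$ is simulated by a split circuit with
$$k=O(dw\log n),\qquad D=O(d),\qquad S=O(dn^2s).$$
The circuit computes the graph-level output, and Bob's gates include the final states of column $2d$. Every coefficient is a weight of the network or an integer in $[0,n]$. Every shared value is a sum of at most $n$ state entries.

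The second lemma reduces from the inner product modulo 3, as Elkin et al. (2014) do for Hamiltonian cycles.

**Lemma 3.6.** Let $m=\lfloor (n-3)/(12(2d+1))\rfloor\ge1$. For every verification problem there is a $d$-strip with $X=Y=\{0,1\}^m$ on which the problem has one answer when $3\mid\langle x,y\rangle$, and the opposite answer otherwise.

### Main Result

**Theorem 3.7.** Suppose a network of depth $d$, width $w$ and size $s$, with real weights, solves a problem on all $n$-vertex instances of diameter at most $2\log n+2$.

1. For reachability, $\;d^3w\log n\,\log(ns)=\Omega(n)$.
2. For a verification problem and range $B$, $\;d^3w\log n\,\log(nsB)=\Omega(n)$.
3. For either kind of problem and precision $p$, $\;d^2w\log n\,(p+\log n)=\Omega(n)$.

Part (3) is the known bit-counting bound, included for completeness.

*Proof.* All claims are trivial if $d>n/100$, so assume otherwise.

(1) Take $m=\lfloor(n-1)/(2d+1)\rfloor$ disjoint marked paths, each with one vertex per column. Put vertex $1$ and the remaining vertices in column $0$. Join vertex $1$ by a marked edge to the left end of path $i$ if and only if $x_i=1$. Add the missing hub edges and shortcuts, unmarked.

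This is a $d$-strip with $|Y|=1$. The output at the right end of path $i$ is positive exactly when $x_i=1$. Lemmas 3.2 and 3.5 give $2^m\le(S+1)^{kD}$, that is,
$$n/d=O\big(dw\log n\cdot d\cdot\log(ns)\big).$$

(2) Apply Lemma 3.5 to the strip of Lemma 3.6, where $m=\Omega(n/d)$. Let $\omega$ be a primitive third root of unity, and put
$$M_{xy}=\omega^{\langle x,y\rangle}+\bar\omega^{\langle x,y\rangle}.$$
This equals $2$ when $3\mid\langle x,y\rangle$ and $-1$ otherwise. So $M_C$ has the signs of $M$ or of $-M$.

We have $M=A^{\otimes m}+\bar A^{\otimes m}$ for $A=\left(\begin{smallmatrix}1&1\\1&\omega\end{smallmatrix}\right)$. The eigenvalues of $A^*A$ are $2\pm|1+\omega|$, namely $3$ and $1$. Hence $\|M\|\le2\cdot3^{m/2}$, and Fact 2.1 gives
$$\mathrm{sr}(M_C)\ge\tfrac12(4/3)^{m/2}.$$
Lemma 3.3(1), applied with $B+\log n$, now yields $n/d=O(dw\log n\cdot d\cdot\log(nsB))$.

(3) The shared gates take values in a set of $R\le2n4^p+1$ numbers. For verification, use Lemma 3.3(2) in the proof of (2). For reachability, the shared values determine Bob's outputs, so $2^m\le R^k$. In both cases $n/d=O(k\log R)$. ∎

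The range can be bounded in terms of the network alone.

**Corollary 3.8.** Consider a network as in Theorem 3.7 that solves a verification problem.

1. If its weights are rationals with $b$-bit numerators and denominators, then $d^3w\log n\log(nsb)=\Omega(n)$.
2. If it has $W$ arbitrary real parameters, with tied weights counted once, then $d^3wW\log n\log(ns)=\Omega(n)$. In particular, size $\tilde O(w)$ implies $d^4w^3=\tilde\Omega(n)$.

*Proof.* Again assume $d\le n/100$.

(1) We track common denominators as in Rosenbluth (2026). An affine map multiplies the common denominator of all values by at most the product of its own denominators. Sums and ReLU do not enlarge it. There are $O(ds^2)$ weights, so the network has range $O(bds^2)$.

(2) The proof of Theorem 3.7(2) uses only the instances of one strip. On each of them, fix which ReLU gates are active. Every affine function in the circuit then becomes a polynomial in the $W$ parameters. It has degree at most $D$ and integer coefficients bounded by $(n(S+1))^D$.

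Require this polynomial to be $\ge0$ at active gates and $\le0$ at inactive ones. Require $C\le0$ on no-instances. With one further variable $z\ge0$, require $zC\ge1$ on yes-instances.

The given weights extend to a solution, and every solution is a correct network on the strip. By Fact 2.3, some solution has range $B$ with $\log B=O(W\log(ns))$. Apply the proof of Theorem 3.7(2) to it. The last claim follows from $W=O(ds^2)$. ∎

**Remark 3.9.** Theorem 3.7 extends in three directions.

- *Aggregations.* Parts (1) and (2) hold for mean and max aggregation, up to a factor $\log n$. A mean is a sum with coefficients known to its owner, and a maximum takes $O(\log n)$ levels of ReLU gates.
- *Activations.* Part (2) holds for $\tanh$, and hence for the sigmoid. Lemma 3.3 only needs a 1-Lipschitz activation that vanishes at $0$ and is within $1/R$, on $[-R,R]$, of a rational function of degree $\mathrm{polylog}(R)$. For $\tanh$, clip the argument to $[-\ln R,\ln R]$ using Fact 2.2. Then apply a polynomial approximation of degree $O(\log^2R)$, which exists because $\tanh$ is analytic and bounded in a strip around the real axis.
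- *Plain connectivity.* If the unmarked edges are deleted from the strip, the proof is unchanged. So the bound also applies to networks with a virtual node that decide whether a 2-regular input graph is connected.

### A Matching Construction

We treat state entries as *registers* holding nonnegative values bounded by $\mathrm{poly}(n)$. An integer in that interval is *small*. All weights below are dyadic rationals of $O(\log n)$ bits, and all MLPs have two hidden layers.

A *test* is a condition $a\le0$, $a=0$ or $a\ne0$. Here $a$ is an affine function, with polynomially bounded integer coefficients, of the integer registers of $v$ and $u$ and the mark of $uv$. The following operations are routine; see the appendix.

**Lemma 3.10.** All vertices $v$ can do the following in parallel.

1. In one layer, sum a register over the neighbors $u$ that pass a constant number of tests, or copy an own register subject to such tests. This takes $O(1)$ neurons per register.
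2. In $O(\log n)$ layers, split a register whose fractional part is less than $1/2$ into its integer part and its fractional part.
3. With polylogarithmic depth and size, apply a $\mathrm{polylog}(n)$-time algorithm to $O(1)$ small integers, or find the minimum of a small register over the neighbors that pass given tests.

The next lemma is the only place where exact arithmetic is used. In $L$ layers an edge carries $wL$ numbers, and we store $\ell$ table cells in each of them. The decoding is a form of the bit extraction of Bartlett et al. (1998).

**Lemma 3.11 (Table operation).** Let $w,L\le n$ and $1\le\ell\le L$. Suppose every vertex $v$ holds a small integer $x_v$ and two addresses $a_v,q_v\in\{0,\dots,wL\ell-1\}$. Then every $v$ can obtain
$$T(q_v),\qquad\text{where } T(a)=\sum_{u:\,a_u=a}x_u,$$
with depth $\tilde O(L)$, width and size $\tilde O(w)$, and precision $O(\ell\log n)$. On graphs of diameter at most $\Delta\le n$, a local network does this with depth $\tilde O(\Delta+L)$.

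*Proof.* Write an address as a triple $(i,j,g)$ of a time slot $i<L$, a channel $j<w$ and a digit $g<\ell$. Let $a_v=(i_v,j_v,g_v)$. Choose a power of two $\beta=\mathrm{poly}(n)$ such that always $\sum_vx_v<\beta/2$.

*Writing.* In $\ell$ steps, $v$ computes $X_v=x_v\beta^{-g_v}$. It starts from $X_v=x_v$, and in step $t$ it subtracts $(1-1/\beta)X_v$ if $g_v\ge t$.

For an integer $i$, let $y_v^i\in\mathbb R^w$ have entry $X_v$ in channel $j_v$ if $i=i_v$, and be zero otherwise. Lemma 3.10(1) produces it in one layer. The sum $Y^i=\sum_vy_v^i$ has entries
$$Y^i_j=\sum_{g<\ell}T(i,j,g)\,\beta^{-g}.$$

*Summing.* Global sums deliver $Y^0,\dots,Y^{L-1}$ to all vertices, one after the other, in $O(L)$ layers.

A local network first builds a breadth-first tree of $G$ from vertex $1$. In each of $\Delta$ steps, every unreached vertex with a reached neighbor takes the least such neighbor as its parent and records its depth $\delta_v$.

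The network then uses two vectors $U_v,Z_v\in\mathbb R^w$, initially zero. In step $t=0,\dots,2\Delta+L-1$ it sets
$$U_v\leftarrow y_v^{\,t-\Delta+\delta_v}+\sum_{u\text{ child of }v}U_u,\qquad Z_v\leftarrow Z_{\mathrm{parent}(v)},$$
except that the root sets $Z_1$ to its new $U_1$. A step takes $O(1)$ layers.

By induction, after step $t$ the vector $U_v$ is the sum of $y_u^{\,t-\Delta+\delta_v}$ over the subtree of $v$. Hence $Z_v=Y^{\,t-\Delta-\delta_v}$, and again every vertex sees every $Y^i$.

*Reading.* Let $q_v=(i,j,g)$. As the vectors pass, $v$ keeps only the number $Y^i_j$. Every cell is an integer below $\beta/2$. So the integer part of $Y^i_j$ is $T(i,j,0)$, and its fractional part is at most $(\beta/2-1)/(\beta-1)<1/2$.

Split the number by Lemma 3.10(2), multiply the fractional part by $\beta$, and repeat. This yields $T(i,j,0),\dots,T(i,j,\ell-1)$ in $O(\ell\log n)$ layers, and $v$ keeps the one with index $g$.

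All values are multiples of $\beta^{-\ell}$ bounded by $\mathrm{poly}(n)$, which gives the precision. ∎

With $O(\log n)$ table operations, every vertex can also obtain the *minimum* of the values written to a nonempty cell. All writers start as candidates, and the bits are processed from the highest. Candidates whose current bit is $0$ write $1$. Every vertex reads both its own cell and its query cell. A positive total means that the minimum has bit $0$, and the candidates of that cell with bit $1$ then withdraw.

**Theorem 3.12.** Let $w\in[n]$, let $p$ be a positive integer or $\infty$, and let
$$L=\Big\lceil\max\big\{(n/w)^{1/3},\ (n/(wp))^{1/2}\big\}\Big\rceil .$$
Reachability and every verification problem are solved on all $n$-vertex instances by a network of depth $\tilde O(L)$, width and size $\tilde O(w)$, and precision $O(\min\{p,L\}\log n)$, with dyadic weights of $O(\log n)$ bits. On instances of diameter at most $\Delta$, a local network of depth $\tilde O(\Delta+L)$ does the same.

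*Proof.* Put $\ell=\min\{p,L\}$. By the choice of $L$, the table has $wL\ell\ge n/L$ cells. As in Kutten & Peleg (1998), we first form clusters locally and then merge them globally.

All distances below are in $H$. A *flood* of $t$ steps from a set informs the vertices within distance $t$ of it, and takes $O(t)$ layers.

*Step 1: centers.* We compute a ruling set in the manner of Awerbuch et al. (1989). Initially all vertices are centers. For each of the $b=\lceil\log(n+1)\rceil$ bit positions, flood $2L$ steps from the centers whose identifier has bit $0$ there. Every center with bit $1$ that is reached stops being a center.

Two surviving centers differ in some bit, so their distance exceeds $2L$. Each phase increases the distance from a vertex to the nearest center by at most $2L$. In the end this distance is at most $\rho=2Lb$.

*Step 2: clusters.* Every center labels itself with its identifier. For $\rho$ steps, each unlabeled vertex with a labeled $H$-neighbor adopts the least such label. Now every $v$ has a center $z_v$ within distance $\rho$. The vertices with a common center form a *cluster*.

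Call a vertex *active* if its component contains at least two centers. Flood $2\rho$ steps from all vertices that have an $H$-neighbor in another cluster. This reaches exactly the active vertices, because every cluster of an active component contains such a vertex. An inactive vertex already has a name for its component, namely $z_v$.

The balls of radius $L$ around active centers are disjoint. Each has more than $L$ vertices, since it contains the beginning of a shortest path to another center. So there are fewer than $n/L$ active centers.

*Step 3: addresses.* Every active vertex keeps a number $\kappa_v$, initially $0$. After round $i$, it equals the number of active centers whose leading $i$ bits form a smaller number than those of $z_v$. Two active centers then have the same $\kappa$ exactly when their leading $i$ bits agree.

In round $i+1$, every active center whose next bit is $0$ writes $1$ to its cell $\kappa$. Every active $v$ for which the next bit of $z_v$ is $1$ reads cell $\kappa_v$ and adds the result to $\kappa_v$. This maintains the invariant. After $b$ rounds, the active clusters have distinct addresses below $n/L$.

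*Step 4: merging.* We run the hooking and pointer jumping of Hirschberg et al. (1979) on the table. A *class* is the set of active vertices with a given address. It always lies within one component.

For a class $\kappa$, let $f(\kappa)$ be the least other class joined to it by an edge of $H$, or $\kappa$ itself if there is none. Its vertices learn $f(\kappa)$ by one minimum over neighbors and one table minimum. We have $f(f(\kappa))\le\kappa$ for all $\kappa$, so all cycles of $f$ have length at most two.

Starting from $F=f$, replace $F$ by $F\circ F$ a total of $b$ times. To do so, every active $v$ writes $F(\kappa_v)$ to cell $\kappa_v$ and reads the minimum of cell $F(\kappa_v)$. Now $F(\kappa)$ lies on the cycle reached from $\kappa$.

With one more lookup, replace $\kappa$ by $\min\{F(\kappa),f(F(\kappa))\}$. This merges the classes of each connected component of the graph of $f$. In every component of $H$ that has several classes, their number is at least halved.

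After $b$ repetitions the classes are the active components. A last table minimum names each of them by its least center.

*Step 5: answers.* The number $c(H)$ of components is the number of vertices that name their own component. Table operations on a single cell tell every vertex:

- the numbers $c(H)$ and $|H|$;
- the numbers of vertices of marked degree $1$, $2$, and more than $2$;
- the names of the components of vertices $1$ and $2$.

This decides reachability and connectivity. The graph $H$ is acyclic if and only if $|H|=n-c(H)$, which also decides spanning trees. It is a Hamiltonian cycle if and only if it is connected and 2-regular. Its edges form a simple path if and only if it is acyclic, has no degree above $2$, and has exactly two vertices of degree $1$.

For the two cut problems, run the algorithm on the unmarked edges.

Finally, $H$ is bipartite if and only if its bipartite double cover has $2c(H)$ components. To run the algorithm on the cover, double $L$ and let every vertex simulate its two copies. Each copy reads the opposite copy of its neighbors, and each table operation becomes four.

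In total we use $\tilde O(L)$ layers of local steps and $O(\log^3n)$ table operations. ∎

Theorems 3.7 and 3.12 together give the trade-off.

**Corollary 3.13.** Consider networks of quasi-polynomial size and range, local or not, on instances of diameter at most $2\log n+2$. For reachability and for each verification problem, the least depth at width $w\le n$ and precision $p$ is
$$\Big(\frac nw\Big)^{1/3}+\Big(\frac n{wp}\Big)^{1/2},$$
up to polylogarithmic factors in depth, width and precision. For reachability the condition on the range is not needed.

## 4 Concluding Remarks

We have determined how depth, width and precision trade against each other for subgraph verification. Up to logarithmic factors, the condition is
$$d^2\cdot w\cdot\min\{p,d\}\ \ge\ n .$$
The square-root bound for short numbers therefore does not extend to exact arithmetic, even with short weights. A polynomial bound does extend, so the need for large depth or width is not an artifact of rounding. Precision beyond roughly $d$ bits gives no further saving.

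The following questions remain open.

1. For graph-level decisions with unrestricted real weights, at polylogarithmic width and size, we only place the depth between $\tilde\Omega(n^{1/4})$ and $\tilde O(n^{1/3})$. To beat the exponent $1/3$, a network would need weights or an inverse margin doubly exponential in a power of $n$.
2. Loukas (2020) also gives bounds for the diameter and for detecting short cycles. They rest on set disjointness, which has small sign-rank, so Lemma 3.3 does not transfer them.
3. Theorem 3.7(2) concerns networks that are correct on every instance. We do not know whether it holds when a small fraction of errors is allowed.

## Appendix A: Digits Cost Depth

**Proof of Lemma 3.2.** Treat the values of Alice's shared gates as a free vector $u\in\mathbb R^k$. It determines all of Bob's gates.

Suppose we have fixed which of Bob's gates below level $t$ are positive. On the corresponding set of vectors $u$, each affine function at level $t$ agrees with a fixed affine function of $u$.

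For $S$ affine functions on $\mathbb R^k$, the set of those that are positive takes at most $\sum_{i\le k}\binom Si\le(S+1)^k$ values. This is Sauer's lemma, since any $k+1$ of them have a constant nontrivial linear combination and so cannot realize all patterns. Multiplying over the $D$ levels proves the claim. ∎

**Proof of Lemma 3.5.** For $0\le t\le d$, let $A_t$ consist of the columns $0,\dots,2d-t$, and let $B_t$ consist of the columns $t,\dots,2d$. Alice has gates for $h_v^t$ with $v\in A_t$, and Bob has gates for $h^t_v$ with $v\in B_t$. States in the overlap are computed twice. The states at $t=0$ are constants.

After every layer, and initially, Alice shares the sum of the states in columns $0,\dots,d$. Bob shares the sum over the other columns. These columns lie in $A_t$ and $B_t$ respectively. Both parties thus have every global sum, and Alice computes the graph-level output.

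Let $t\ge1$ and $v\in A_t$. Then $v$ is not in column $2d$, so its edges and marks do not depend on $y$. A neighbor of $v$ lies in $A_{t-1}$ unless it is the far end of a shortcut that crosses the boundary of $A_t$.

For each $i$, at most one shortcut of length $2^i$ crosses that boundary. Its far end lies in a column above $d$, hence in $B_{t-1}$. Bob shares the states $h^{t-1}$ of these $O(\log n)$ hubs, and Alice can then compute $h_v^t$. The same argument applies to Bob with the sides exchanged. Each layer therefore needs $O(w\log n)$ shared gates.

To make the set of gates independent of $x$ and $y$, include a copy of $\mathrm{msg}_t$ for every ordered pair inside an end column. Give it coefficient $0$ in the sum when the edge is absent. Marks are constant gates.

Each layer uses $O(n^2)$ copies of its MLPs and $O(1)$ levels. This gives the bounds on $S$ and $D$. ∎

**Proof of Lemma 3.6.** A *track* is a path with one vertex in each column, and a *bundle* consists of three numbered tracks. Take $4m$ disjoint bundles. At least three vertices remain. Put them in column $0$, and use one of them to extend track $1$ of bundle $1$ and the others to extend its track $2$. Give the identifiers $1$ and $2$ to vertices on these two tracks, respectively.

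We traverse odd bundles from column $0$ to column $2d$, and even bundles in the opposite direction. Join the end of each bundle to the start of the next, cyclically, by a perfect matching.

With the transpositions $\sigma=(1\,2)$ and $\pi=(2\,3)$, the matchings that follow bundles $4i-3,\dots,4i$ are
$$\pi^{y_i},\quad\sigma^{x_i},\quad\pi^{y_i},\quad\sigma^{x_i}.$$
Those that depend on $y$ lie in column $2d$, and those that depend on $x$ lie in column $0$. Call the resulting 2-regular graph $J$. Let $G$ be $J$ together with the hub edges and shortcuts.

The product of the four permutations is a commutator, as in Barrington (1989). It is the identity unless $x_i=y_i=1$, in which case it is a fixed 3-cycle $\gamma$. One pass through all bundles therefore permutes the tracks by $\gamma^{\langle x,y\rangle}$.

If $3\nmid\langle x,y\rangle$, then $J$ is a Hamiltonian cycle. Otherwise $J$ consists of three cycles, with vertices $1$ and $2$ on different ones. We choose the marks as follows.

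- *Connectivity and Hamiltonian cycle.* Take $H=J$.
- *Acyclicity, spanning tree and simple path.* Take $J$ without one fixed track edge. This is a Hamiltonian path in the first case, and contains a cycle in the second.
- *Cut and $s$–$t$ cut.* Take $H=E(G)\setminus E(J)$.
- *Bipartiteness.* Take $H=J$. If $n$ is odd, first leave one of the remaining vertices out of the extension of track $2$, so that it is isolated in $H$. In the first case the single cycle has even length. In the second, the cycle through track $1$ of bundle $1$ has odd length $4m(2d+1)+1$.

Each choice gives a $d$-strip with the required property. ∎
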